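# Sharp Robust Lower Bounds for the Convergence Time of the Continuous-Time Stochastic Heavy-Ball Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Li and Zhou bounded the time that the heavy-ball diffusion with stepsize $\varepsilon$ needs to pass $k$ saddle points by an explicit multiple of $k\ln\varepsilon^{-1}$. We ask what fraction of their bound is attained, for all small $\varepsilon$, on an open set of objective functions, when the starting point may depend on $\varepsilon$. For every friction constant and every bounded Lipschitz diffusion matrix, we attain any fraction below $1-1/\lfloor p\rfloor$ in dimension $\lfloor k^p\rfloor$. For a constant nondegenerate diffusion matrix, we prove that this fraction is optimal as $k\to\infty$: a generic objective obeys the matching upper bound along a sequence of stepsizes.

**Index Terms.** Heavy-ball method, saddle point, lower bound, heteroclinic chain, generic objective function.

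## I. Introduction

To minimize a smooth nonconvex function $f$ on $\mathbb R^d$, the heavy-ball method moves a particle in the potential $f$ with friction $\alpha>0$. With noisy updates and stepsize $\varepsilon$, it is modeled in [1] by the diffusion $Y=(X,V)$ solving
$$dY_t=b(Y_t)\,dt+\sqrt\varepsilon\,\Sigma(Y_t)\,dW_t,\qquad b(x,v)=(v,\,-\alpha v-\nabla f(x)).\tag{1}$$
One unit of time corresponds to $\varepsilon^{-1}$ iterations. Suppose that the Hessian at every saddle has an eigenvalue at most $-\gamma$. Under nondegeneracy and linearization assumptions, Hu, Li and Zhou [1] bound the mean time to pass $k$ saddles and reach a local minimum by
$$(k+o(1))\,\frac{\ln\varepsilon^{-1}}{2\mu},\qquad \mu=\frac{\sqrt{\alpha^2+4\gamma}-\alpha}{2}.\tag{2}$$

This adds up $k$ exit times, each estimated uniformly in the starting point. One may suspect that the sum is wasteful for a typical $f$, since the noise amplified at one saddle should speed up the escape from the next. We determine how much of (2) survives small perturbations of $f$.

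**Meta-Theorem.** *Let $\Sigma$ be constant and invertible, $p\ge1$ and $d=\lfloor k^p\rfloor$. Consider the largest fraction of (2) that is attained on an open set of objectives, for all small $\varepsilon$, from the worst starting point in a bounded set. As $k\to\infty$, this fraction tends to $1-1/\lfloor p\rfloor$.*

The fraction thus jumps to $\frac12,\frac23,\frac34,\dots$ at the dimensions $k^2,k^3,k^4,\dots$. In particular, no genericity assumption improves the constant in (2) in all dimensions at once.

The exit time from one saddle is due to Kifer [2], and the analogue of (2) for gradient flows is in [3]. The closest earlier lower bounds come from Bakhtin's theory of noisy heteroclinic networks [4]; see also [5]. That theory gives exact passage times when each saddle is joined to the next by its fastest unstable curve. Arbitrarily small changes of $f$ destroy such connections. Du et al. [6] built a staircase of saddles that delays noiseless gradient descent, and we borrow its layout. We know of no earlier lower bound for (1) that grows with $k$ and holds on an open set.

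Several tools come from dynamical systems. Generic transversality for damped mechanical systems goes back to Kupka and Oliva [7]. Making a degeneracy persistent through the induced dynamics on jets or tangent planes is an idea of Berger [8] and of Barrientos and Raibekas [9]. Perturbations of a potential that preserve a given orbit are used, for example, in [10]. Our upper bound relies on Yomdin's reparametrization method [11], [12], which Kifer and Yomdin applied to random maps [13].

Section II defines the quantity studied, and Section III explains the thresholds informally. Section IV gives the construction. Section V gives the matching bound and the main theorem, and Section VI discusses their scope. Technical proofs are in the appendices.

## II. The perturbed oscillator and robust delay

Let $\mathcal F_d$ consist of the Morse functions $f$ on $\mathbb R^d$ such that $f-|x|^2/2$ and all its derivatives are bounded and some critical point is not a local minimum. With uniform convergence of each derivative, $\mathcal F_d$ is a Baire space. Its members have finitely many critical points, so they have the strong saddle property of [1].

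Write $S^t$ for the flow of $b$. The energy $H=|v|^2/2+f(x)$ decreases strictly along nonconstant orbits. The equilibria are the points $(x,0)$ with $\nabla f(x)=0$. Those that are not local minima are called saddles. A Hessian eigenvalue $q$ contributes the two roots of
$$\lambda^2+\alpha\lambda+q=0\tag{3}$$
to the spectrum of $Db$. Hence all equilibria are hyperbolic and their unstable eigenvalues are real. The number of unstable eigenvalues is the *index*.

Let $\gamma_f$ be the minimum of $-\lambda_{\min}(\nabla^2f)$ over the saddles, and let $\mu_f$ be the corresponding value of $\mu$ in (2). Throughout,
$$L=\ln\varepsilon^{-1},\qquad B=\varepsilon^{-1/2},$$
and $c,C$ denote positive constants independent of $\varepsilon$.

**Definition II.1.** Let $\mathcal S^\varepsilon_e(k,\kappa)$ be the event that, up to time $\kappa L/(2\mu_f)$, the process enters the open $e$-ball of no local minimum and of at most $k$ saddles. Call $f$ *$(k,\kappa)$-slow* if, for some $e>0$ and some compact $K$,
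$$\liminf_{\varepsilon\to0}\ \sup_{y\in K}\mathbf P_y\big(\mathcal S^\varepsilon_e(k,\kappa)\big)>0 .$$
The *robust delay* $\kappa^*(k,d)$ is the supremum of the $\kappa\ge0$ for which the $(k,\kappa)$-slow functions contain a nonempty open subset of $\mathcal F_d$.

The bound (2) corresponds to $\kappa=k$.

## III. A heuristic count of the thresholds

This section is not used in the proofs. Suppose that each saddle holds the process for time $\theta L/(2\mu)$. It then stretches one direction by $B^\theta$. After many saddles the law of the process has width $B^{\theta-1}$ in many directions.

A monomial of degree $M$ in these directions displaces the next unstable coordinate by $B^{M(\theta-1)}$. This exceeds the noise level $B^{-1}$ exactly when $\theta>1-1/M$. In that case the widths grow from saddle to saddle until the process leaves the chain.

There are about $k^{M+1}$ couplings of degree $M$. A perturbation of $f$ makes them all nonzero, and cancelling one uses up one coordinate of the starting point. So exceeding $\theta=1-1/M$ should require dimension about $k^{M+1}$.

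## IV. An open set of slow objective functions

**Theorem IV.1.** *Let $\alpha,\gamma>0$, let $k\ge2$ and $M\ge1$ be integers, and let $d\ge k^{M+1}$ and $0<\kappa<\frac{M}{M+1}k$. There are $f_0\in\mathcal F_d$ with $\gamma_{f_0}=\gamma$ and $e>0$ with the following property. For every $f\in\mathcal F_d$ sufficiently $C^{M+2}$-close to $f_0$, every friction constant sufficiently close to $\alpha$, and every bounded Lipschitz $\Sigma$, there is a bounded family $(x_\varepsilon)$ such that*
$$\lim_{\varepsilon\to0}\mathbf P_{(x_\varepsilon,0)}\big(\mathcal S^\varepsilon_e(k,\kappa)\big)=1 .$$

### A. The objective function

We use coordinates $u_1,\dots,u_{k-1}$, coordinates $z_1,\dots,z_k$, and a coordinate $w_{a,j}$ for each $2\le j\le k$ and each multi-index $a\in\mathbb N_0^k$ with $a_j=0$ and $1\le|a|\le M$. Their number is $k+(k-1)\binom{k+M-1}{M}\le k^{M+1}$. Any remaining coordinates are called idle. Put $\bar u=1+\sum_i u_i$ and
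$$f_0(x)=\beta\sum_i\cos\pi u_i+\frac12\sum_{c}q_c(\bar u)\,x_c^2+\sum_{a,j}w_{a,j}\,z^az_j,\tag{4}$$
where $c$ runs over the coordinates other than the $u_i$.

The $u$-subspace is invariant. Let $O_m$, $1\le m\le k$, be the equilibrium with $u_1=\dots=u_{m-1}=1$ and all other coordinates zero. An orbit along which only $u_m$ moves joins $O_m$ to $O_{m+1}$. The Hessian is diagonal along this chain.

Let the *rate* $\lambda_c(m)$ be the larger root of (3) for the coordinate $c$ at $O_m$. Fix $0<\nu<\min\{\alpha,\mu/(2M)\}$, and choose the values $q_c(m)$ and $\beta>0$ as follows.

- $\lambda_{z_m}(m)=\mu$. The rates of $z_{m-1},\dots,z_1,z_{m+1},\dots,z_k$ lie in $(\nu,2\nu)$ and decrease strictly in this order.
- The rate of $w_{a,j}$ is $\nu/2$ for $m<j$ and $-\nu/2$ for $m\ge j$. Idle coordinates have rate $-\nu/2$.
- $\beta\pi^2<\alpha^2/4$, and the rates of the $u_i$ lie in $(-\nu,\nu)$.

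Interpolate each $q_c$ smoothly and monotonically between consecutive integers, and keep it constant outside $[1,k]$.

Keep (4) near the projection of the chain to $\mathbb R^d$, and extend it to a member of $\mathcal F_d$. At each other critical point, compose with a diffeomorphism that is supported in a small ball and has a large multiple of the identity as its derivative at that point. This scales up the Hessian there, so we may assume $\gamma_{f_0}=\gamma$.

### B. The induced flow on polynomials

Let $\mathcal J$ be the affine space of polynomial maps $\Psi=(\mathsf X,\mathsf V):\mathbb R^k\to\mathbb R^{2d}$ of degree at most $M$ in which, for each $i$, the coefficient of $\zeta_i$ in $\mathsf X^{z_i}$ is $1$. Let $\rho_i$ be the coefficient of $\zeta_i$ in $\mathsf V^{z_i}$. Every objective defines a flow on $\mathcal J$ by
$$\partial_t\Psi+\sum_i\rho_i\zeta_i\,\partial_{\zeta_i}\Psi=b(\Psi)+O(|\zeta|^{M+1}).\tag{5}$$
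The constant term $\Psi(0)$ follows $S^t$.

**Proposition IV.2.** *For $f_0$, the flow (5) has hyperbolic equilibria $P_1,\dots,P_k$ with $P_m(0)=O_m$ and $\partial_{\zeta_i}P_m(0)=(e_{z_i},\lambda_{z_i}(m)e_{z_i})$. The manifolds $W^u(P_m)$ and $W^s(P_{m+1})$ meet transversally along an orbit lying over the connection from $O_m$ to $O_{m+1}$. Along this orbit $\partial_{\zeta_i}\mathsf X(0)=e_{z_i}$.*

The proof is in Appendix A.

### C. Proof of Theorem IV.1

The vector field of (5) depends continuously in $C^1_{\rm loc}$ on $\alpha$ and on $f\in C^{M+2}$. So the equilibria and their transversal connections persist, and we keep their names.

The set $\{\mathsf V(0)=0\}$ contains $P_1$. It is transversal there to $W^s(P_1)$, because the stable space of $O_1$ projects onto the velocities. Apply the inclination lemma [14, Ch. 2] successively at $P_1,\dots,P_{k-1}$. For every large integer $N$ it gives a solution $\Psi_t$ of (5) that starts in this set, stays near the chain and tends to $P_k$. This solution lies in a prescribed neighborhood of $P_m$ for $(m-1)N+C\le t\le mN-C$. Take
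$$N=\Big\lfloor\frac{M}{M+1}\cdot\frac{L}{2(\mu+4k\nu)}\Big\rfloor,\qquad Y_0=\Psi_0(0).$$

Put $\eta=\sqrt\varepsilon L$ and $\bar Y_t=Y_t-\sqrt\varepsilon\int_0^t\Sigma\,dW$. By Doob's inequality, $|Y-\bar Y|\le\eta$ on $[0,kN]$ with probability tending to one. On that event $d\bar Y/dt=b(\bar Y)+O(\eta)$.

Write $\bar Y_t=\Psi_t(\zeta_t)+R_t$, where the $z$-position components of $R_t$ vanish. These are uniformly regular local coordinates, since $\partial_\zeta\mathsf X^z(0)$ is close to the identity. Initially $\zeta=0$ and $R=0$. As long as $|\zeta|,|R|\le\varepsilon^{1/(2M+2)}$, equation (5) gives
$$\sum_i\partial_{\zeta_i}\Psi\,(\dot\zeta_i-\rho_i\zeta_i)+\dot R=b(\Psi+R)-b(\Psi)+O(\eta).$$
Projecting, we get
$$\dot R=(\mathcal A_t+o(1))R+O(\eta),\qquad \dot\zeta_i=\rho_i\zeta_i+O(|R|+\eta).$$
Here $\mathcal A_t$ is $Db(\Psi_t(0))$ followed by the projection to the $R$-space along the range of $\partial_\zeta\Psi_t(0)$.

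At $P_m$, the spectrum of $\mathcal A$ is that of $Db(O_m)$ with the $k$ rates of the $z_i$ removed. It lies in $\{\operatorname{Re}\lambda<\nu\}$. Using an adapted norm near each $P_m$, we obtain $|R|\le C\eta e^{k\nu N}$.

Near $P_m$ we have $\rho_m<\mu+2\nu$, and $\rho_i<2\nu$ for $i\ne m$. So the integral of $\rho_i$ over any subinterval of $[0,kN]$ is at most $(\mu+2k\nu)N+C$. Therefore
$$|\zeta|+|R|\le CN\eta\,e^{(\mu+3k\nu)N}=o\big(\varepsilon^{1/(2M+2)}\big).$$

The assumed bound thus persists up to time $kN$, and $Y_t-\Psi_t(0)\to0$ uniformly. For small $e$, the process meets the $e$-ball of no equilibrium other than $O_1,\dots,O_k$. Finally, $kN\ge\kappa L/(2\mu_f)$ if $\nu$, the perturbation and $\varepsilon$ are small. ∎

**Remark IV.3.** On the same event $H(Y_t)\ge H(O_k)-o(1)$ for $t\le kN$. So the lower bound also applies to the stopping time that [1] defines through the energy.

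## V. Optimality of the construction

From now on $\Sigma$ is constant and invertible. The notation specific to Section IV is not used here.

**Theorem V.1.** *Let $M\ge1$ be an integer and $1-1/M<\theta<1$. There is a constant $C(M,\theta)$ with the following property. For every $\alpha>0$ and $d\ge2$, all $f$ in a residual subset of $\mathcal F_d$ satisfy*
$$\liminf_{\varepsilon\to0}\ \sup_{y\in K}\mathbf P_y\Big(\mathcal S^\varepsilon_e\big(k,\ \theta k+C(M,\theta)\,d^{1/(M+1)}\ln d\big)\Big)=0$$
*for every $k$, every $e>0$ and every compact $K$.*

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values and put $\Delta_n=\sigma_1\cdots\sigma_n$.

### A. Generic properties

Suppose that a saddle $O$ of index $m$ has simple unstable eigenvalues, and let $1\le j\le m$. The span of the $j$ fastest eigenvectors extends to a smooth invariant bundle $E^j$ over $W^u(O)$. The complementary spectral subspace extends to a smooth invariant bundle $G^j$ of codimension $j$ over $W^s(O)$. These bundles are unstable and stable manifolds of the flows induced on Grassmann bundles.

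**Lemma V.2.** *For $d\ge2$, the functions with the following properties are dense in $\mathcal F_d$.*

- *(G1) The unstable eigenvalues of each saddle are simple.*
- *(G2) There is no straight segment to which $\nabla f$ is everywhere tangent.*
- *(G3) Along every orbit from a saddle of index $m$ to a saddle of index $m'$, the unstable and stable manifolds are transversal, so that $m>m'$. Moreover, $E^j\cap G^{j'}=\{0\}$ whenever $j\ge1$ and $j'=j+3(m-m')\le m'$.*

The proof is in Appendix B. Fix such an $f$, a number $e>0$, and a compact set $K$ with $S^1K\subset\operatorname{int}K$. Every large sublevel set of $H+\frac\alpha2x\cdot v+\frac{\alpha^2}4|x|^2$ qualifies, since this function has derivative $-\frac\alpha2(|v|^2+x\cdot\nabla f)$ along the flow.

### B. Chains of saddle points

An *$\eta$-chain* is a finite sequence in $K$ with $|y_{t+1}-S^1y_t|\le\eta$. We use a standard fact:

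(∗) For each $\rho>0$ there are $\eta$ and $C$ such that every $\eta$-chain has at most $C$ terms outside the $\rho$-balls around the equilibria.

Indeed, outside much smaller balls $H$ drops by a definite amount at each step. So an excursion from the smaller balls has bounded length. If it leaves the $\rho$-balls, it can return only near an equilibrium of lower energy.

Let $\mathfrak B$ be the set of Hausdorff limits, as $\eta\to0$, of $\eta$-chains that stay $e/2$ away from the local minima. It is compact. By (∗), each $\Gamma\in\mathfrak B$ is a broken orbit. It consists of saddles $O_1,\dots,O_l$, one full $S^1$-orbit from each $O_i$ to $O_{i+1}$, and at most two further orbit pieces at the ends. The indices satisfy $m_1>\dots>m_l$. Mark a point $a_i$ on the orbit from $O_i$ to $O_{i+1}$.

A *system near $\Gamma$* is a sequence of maps that are $C^1$-close to $S^1$, together with an orbit $(y_t)$ that is Hausdorff-close to $\Gamma$. The orbit is near $a_i$ at exactly one time $t_i$. We call the step from $t_i$ to $t_i+1$ a *transition*. For $1<i<l$, the stretch from $t_{i-1}+1$ to $t_i$ is the *passage* at $O_i$.

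**Lemma V.3.** *Let $0<\mu'<\mu_f$. The following holds for systems sufficiently near $\Gamma$. Let $1<i\le i'<l$ with $m_i<\frac43m_{i'}$, and let $D$ be the derivative from the start of the passage at $O_i$ to the end of the passage at $O_{i'}$. If $n$ of these passages last at least $\tau\ge0$, then $\Delta_n(D)\ge c\,e^{n\mu'\tau}$.*

The next lemma supplies about $q^{M+1}$ independent ways to change the $M$-th derivative of a transition while fixing the lower ones.

**Lemma V.4.** *For each $a_i$ there is a closed ball $\mathcal B\subset\mathbb R^d$, disjoint from the projection of $S^{[0,1]}(\Gamma\setminus\{a_i\})$, with the following property. Let $12\le q\le 2d$ and $j\le(q/6)^{M+1}/M!$. Let $\tilde f$ be $C^2$-close to $f$, let $y$ be close to $a_i$, and let $E,E'\subset\mathbb R^{2d}$ be $q$-dimensional subspaces. Then there is a $j$-dimensional Euclidean space of smooth functions $\phi$, supported in $\mathcal B$, such that $\dot F=\partial_\tau S^1_{\tilde f+\tau\phi}|_{\tau=0}$ satisfies*
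$$D^n\dot F(y)=0\quad(0\le n<M),\qquad \max_{\substack{z\in E,\ w\in E'\\ |z|=|w|=1}}\big|w\cdot D^M\dot F(y)[z,\dots,z]\big|\ge c|\phi| .$$
*Also $\|\phi\|_{C^s}\le C_s|\phi|$ whenever $s\ge2$ and $\|\tilde f-f\|_{C^s}\le1$. The constants do not depend on $\tilde f,y,E,E'$.*

Both lemmas are proved in Appendix C.

### C. Logarithmic derivatives of long compositions

**Lemma V.5.** *Fix $C_0,\delta>0$, an integer $j\ge1$, and a vector-valued polynomial $\mathbf a$ on $M$-jets. There are $r$ and $\eta>0$ such that the following holds for small $\varepsilon$. Take at most $C_0L$ maps depending on $u\in[-1,1]^j$, each $\eta$-close to $S^1$ near $K$ in the $C^r$ norm in $(y,u)$. Let $\mathbf a(y,u)$ be the value of $\mathbf a$ on the jet at $y$ of their composition. Then, for every $u$, every $y\in K$ and every line $\ell$ parallel to a coordinate axis,*
$$\int_{\ell\cap K}\frac{|\partial_\ell\mathbf a|}{1+|\mathbf a|}\le B^{\delta/2},\qquad \int_{[-1,1]^j}\frac{\Delta_j(D_u\mathbf a)}{(1+|\mathbf a|)^j}\,du\le B^{\delta/2}.$$

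The proof is in Appendix D.

### D. Proof of Theorem V.1

**Step 1: constants and reduction.** Put
$$g=\tfrac12\big(1-\tfrac1M+\theta\big),\quad \lambda=\tfrac12(Mg-M+1)>0,\quad \delta=\frac{\lambda}{M+2}\le\frac16,$$
$$h=\lceil2/\lambda\rceil+1,\qquad j=\lceil(2d+2)/\delta\rceil .$$
Let $q_0\ge12$ be the least integer with $(q_0/6)^{M+1}\ge M!\,j$. Set
$$n=3^hq_0,\qquad n_0=\lceil5n/(\theta-g)\rceil,\qquad A=10hn_0\ln d+6 .$$
Then $A\le C(M,\theta)\,d^{1/(M+1)}\ln d$.

Fix $k$, put $\kappa=\theta k+A$, and let $f,e,K$ be as above. We prove the following.

*Claim. Every neighborhood of $f$ contains functions $f_\varepsilon$ for which $\sup_{y\in K}\mathbf P_y(\mathcal S^\varepsilon_e(k,\kappa))\to0$ as $\varepsilon\to0$.*

This suffices. Let $\mathcal U_{k,i}$ be the set of objectives for which $\sup_{|y|\le i}\mathbf P_y(\mathcal S^\varepsilon_{1/i}(k,\kappa))<1/i$ for some $\varepsilon<1/i$. It is dense by the claim and Lemma V.2. It is open because the event is closed jointly in the path and the objective, so its probability is upper semicontinuous in $(y,f)$. The intersection of the sets $\mathcal U_{k,i}$ is the required residual set.

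**Step 2: a random objective.** Let $(e_\xi)_{\xi\in\mathbb Z^d}$ be the real Fourier basis of a cube containing a neighborhood of the projection of $S^{[0,1]}K$, extended periodically. With independent $\omega_\xi$ uniform on $[-1,1]$, put
$$f_\omega=f+c_0\sum_{|\xi|\le R}\omega_\xi\,(1+|\xi|)^{-s-d-1}e_\xi .$$
Here $R=B^\iota$, with $\iota>0$ so small that $R^{dj}\le B^{1/2}$ and $R^{2d+1}\le B^{\delta/2}$. We choose $s$ large and then $c_0$ small, both independently of $\varepsilon$. Since $\|f_\omega-f\|_{C^s}\le Cc_0$, every $f_\omega$ lies in the given neighborhood and meets the closeness requirements of the lemmas. Step 5 imposes one more lower bound on $s$.

**Step 3: typical derivatives.** The noise is additive, so $Y_{t+1}=F_t(Y_t)$ at integer times, with independent smooth random maps $F_t$. Uniformly in $\omega$, the transition density is at most
$$CB^{2d}\exp\big(-B^2|y'-S^1_{f_\omega}y|^2/C\big).\tag{6}$$
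This is the Gaussian upper bound for a uniformly elliptic equation with Lipschitz drift [15, Theorem 1.1], applied to $B(Y_t-S^t_{f_\omega}y)$.

We also use *modified processes*. In these, at up to $h$ prescribed times, $F_t$ is replaced by $S^1_{f_\omega}$ followed by an independent Gaussian translation with density proportional to (6). The law of the original sequence $(Y_t)$ is at most a constant times the law of any modified sequence. There are only polynomially many modifications in $L$.

We discard the event that, in some step, the noise increment or translation exceeds $\varepsilon^{1/4}$. Its probability is smaller than every power of $\varepsilon$. The remaining maps satisfy the hypotheses of Lemma V.5, with any $j$ coordinates of $\omega$ as parameters.

Let $\Phi$ be a composition of consecutive maps starting at a time $t\ge1$. We consider two properties at $y=Y_t$.

- **(T1)** $|\nabla a|\le B^{1+\delta}(1+|a|)$ whenever $a$ is a coordinate of $\Phi$, or a partial derivative of order $0,\dots,M-1$ of a minor of $D\Phi$.
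- **(T2)** $\sigma_j(D_\omega\mathbf a_q)\le B^\delta(1+|\mathbf a_q|)$ for every $q$. Here $\mathbf a_q$ lists the partial derivatives of order $M-1$ of all $(q+1)\times(q+1)$ minors of $D\Phi$. The derivative $D_\omega$ is taken with $y$ and the noise fixed.

The point $Y_t$ is independent of $\Phi$. For any $\omega$, integrate the first bound of Lemma V.5 against (6), line by line. Markov's inequality shows that (T1) fails with probability at most $CB\cdot B^{-1-\delta}B^{\delta/2}=CB^{-\delta/2}$.

For (T2), use $\sigma_j(D_\omega\mathbf a_q)^j\le\sum_I\Delta_j(D_{\omega_I}\mathbf a_q)$, where $I$ runs over the sets of $j$ coordinates. For fixed $y$ and noise, (T2) therefore fails with $\omega$-probability at most
$$CR^{dj}B^{\delta/2-j\delta}\le CB^{-2d-1}.$$
Integrate over the noise and over Lebesgue measure on $K$, and sum over all compositions and modifications. For some $\omega$ the total is at most $L^CB^{-2d-1}$. Fix this $\omega$, and let $f_\varepsilon=f_\omega$.

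The density of $Y_t$ is at most $CB^{2d}$ for every starting point. So the probabilities that (T1) or (T2) fails, summed over all compositions and modifications, tend to zero uniformly on $K$. Property (T1) implies
$$\|D\Phi\|\le CB^{1+\delta},\qquad 1+|\mathbf a_q|\le CB^{(M-1)(1+\delta)}\big(1+\Delta_{q+1}(D\Phi)\big).\tag{7}$$

**Step 4: a slow path has many long passages.** Let $\mu'=\mu_f(\theta+g)/(2\theta)\ge\frac34\mu_f$. Cover $\mathfrak B$ by finitely many small neighborhoods on which Lemmas V.3 and V.4 apply. On $\mathcal S^\varepsilon_e(k,\kappa)$, the sequence $(Y_t)$ is near one of the corresponding broken orbits $\Gamma$, and this orbit has $l\le k$ saddles. For small $c_0$, the length of the sequence is at least $(\kappa-1)L/(2\mu_f)$.

A stay of length $L/\mu_f$ near one saddle would produce a derivative of norm at least $cB^{3/2}$, contrary to (7). Call a passage *long* if it lasts at least $\theta L/(2\mu_f)$. If there are $J$ long passages, then counting the first and last saddles separately gives
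$$\kappa-1\le\theta k+2(J+2)+o(1).$$
Thus $J\ge A/2-3=5hn_0\ln d$.

Group the saddles by the interval $[(4/3)^i,(4/3)^{i+1})$ that contains their index. There are at most $5\ln d$ groups, and each consists of consecutive saddles. So some group contains $h$ consecutive blocks of passages, each with at least $n_0$ long ones.

Fix $\Gamma$ and the times $t_i$, and use them to select the blocks. Pass to the process modified at the $h-1$ transitions between the blocks. There are polynomially many such choices. By Step 3, it suffices to show that for this process the itinerary is incompatible with (T1) and (T2).

By Lemma V.3, the derivative of each block has $\Delta_{n_0}\ge cB^{n_0(\theta+g)/2}$. If it had $\sigma_n<B^g$, then (7) would give $\Delta_{n_0}\le B^{2n+gn_0}$, which is smaller. So every block has
$$\sigma_n\ge B^g.\tag{8}$$

**Step 5: joining blocks raises the exponent.** We show by induction that the composition of the first $i$ blocks satisfies
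$$\sigma_{n/3^{i-1}}\ge B^{g+(i-1)\lambda}.\tag{9}$$
The case $i=1$ is (8). Assume (9) for some $i<h$, and put $q=n/3^i$ and $x=g+(i-1)\lambda$. Write $\Phi=\Phi_2\circ F\circ\Phi_1$, where $\Phi_1$ is the composition of the first $i$ blocks, $F$ is the next transition, and $\Phi_2$ is the next block. Below, $\Delta_q$ and $\Delta_{q+1}$ refer to $D\Phi$. Both are at least $c$, by Lemma V.3 with $\tau=0$.

Let $z_1,\dots,z_q$ and $w_1,\dots,w_q$ be the leading right and left singular vectors of $D\Phi$. Choose two $q$-dimensional spaces:

- $Z$, inside the leading $3q$-dimensional right singular space of $D\Phi_1$ and orthogonal to $z_1,\dots,z_q$;
- $Z'$, inside the leading $3q$-dimensional left singular space of $D\Phi_2$ and orthogonal to $w_1,\dots,w_q$ and to $D\Phi\,Z$.

Apply Lemma V.4 to $F$, with $E=D\Phi_1Z$ and $E'=D\Phi_2^{T}Z'$. The resulting perturbations $\phi$ do not affect $\Phi_1$ or $\Phi_2$ near the orbit. So the variation $\dot\Phi$ has zero derivatives of order below $M$ at the starting point, and
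$$D^M\dot\Phi[z,\dots,z]=D\Phi_2\,D^M\dot F[D\Phi_1z,\dots,D\Phi_1z].$$

Take unit vectors $z_{q+1}=z\in Z$ and $w_{q+1}=w\in Z'$, and consider the function
$$\det\big(w_a\cdot D\Phi(\cdot)\,z_{a'}\big)_{a,a'\le q+1}.$$
It is a bounded linear combination of minors of $D\Phi$. At the starting point the matrix is $\operatorname{diag}(\sigma_1,\dots,\sigma_q,0)$, whose only nonzero cofactor is $\Delta_q$. Hence the variation of the $(M-1)$-th derivative of this function along $z$ equals $\Delta_q\,w\cdot D^M\dot\Phi[z,\dots,z]$. By (8), (9) and Lemma V.4,
$$|\dot{\mathbf a}_q|\ge c\,\Delta_qB^{g+Mx}|\phi|\tag{10}$$
on a $j$-dimensional space of perturbations.

We now replace $\phi$ by a direction in $\omega$-space. By the chain rule, the linear map $\phi\mapsto\dot{\mathbf a}_q$ has norm at most $B^{C_1}$ on $C^{M+1}$, with $C_1$ independent of $s$. Truncate the Fourier series of $\phi$ at frequency $R$. The error in $C^{M+1}$ is at most $CR^{M+1+d-s}|\phi|$. For large $s$ it is $o(B^{-C_1})|\phi|$, so (10) survives the truncation.

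The truncated series corresponds to a vector of length at most $CR^{2d+1}|\phi|$ in $\omega$-space. Together with (T2) and (7), this gives
$$\Delta_qB^{g+Mx-\delta}\le\sigma_j(D_\omega\mathbf a_q)\le CB^{\delta+(M-1)(1+\delta)}\Delta_{q+1}.$$
Since $x\ge g$, we conclude that
$$\sigma_{q+1}(D\Phi)\ge cB^{g+Mx-(M-1)-(M+1)\delta}\ge cB^{x+\lambda+\delta}.$$
This proves (9) for $i+1$.

At $i=h$ the exponent in (9) exceeds $2$, which contradicts (7). The claim and the theorem follow. ∎

### E. Main theorem

**Theorem V.6.** *Fix $\alpha>0$ and, in each dimension, a constant invertible diffusion matrix. For every real $p\ge1$,*
$$\lim_{k\to\infty}\frac{\kappa^*(k,\lfloor k^p\rfloor)}{k}=1-\frac1{\lfloor p\rfloor}.$$

*Proof.* The lower bound is trivial for $p<2$. For $p\ge2$, use Theorem IV.1 with $M=\lfloor p\rfloor-1$.

For the upper bound, use Theorem V.1 with $M=\lfloor p\rfloor$. A residual set meets every nonempty open set, so
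$$\kappa^*(k,\lfloor k^p\rfloor)\le\theta k+O\big(k^{p/(M+1)}\ln k\big)=\theta k+o(k).$$
Let $\theta$ decrease to $1-1/M$. ∎

## VI. Conclusion and further discussion

For each $k\ge2$, the constant in (2) is approached on open sets of objectives as the dimension grows. For additive nondegenerate noise, large $k$ and dimension polynomial in $k$, the robust delay falls short of (2) by an explicit fraction.

The slow starting points depend on $\varepsilon$. This cannot be avoided when $\kappa>1$. From a fixed start, the process leaves its first saddle along the fastest unstable curve [2]. For a dense set of objectives, that curve leads to a local minimum (Appendix B).

Theorem V.1 concerns constant $\Sigma$ and holds along a sequence of stepsizes, which is what the optimality of Theorem IV.1 requires. We have not proved it for all small stepsizes or for state-dependent noise, and we have not treated the discrete iteration.

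## Appendix A. Proof of Proposition IV.2

Fix the connection from $O_m$ to $O_j$, where $j=m+1$. The *block* $(a,c)$ is the pair $(x,v)$ of coefficients of $\zeta^a$ in $\mathsf X^c$ and $\mathsf V^c$. Polynomial identities are understood modulo degree $M+1$.

**Degrees zero and one.** Let $\Psi_t(0)$ be the connecting orbit. The diagonal Hessian entries $Q_c(t)$ along it satisfy $\sup_tQ_c<\alpha^2/4$. The Riccati equation
$$\dot\rho_c+\rho_c^2+\alpha\rho_c+Q_c=0$$
preserves and contracts the interval spanned by the larger roots of (3) for $q=Q_c(t)$. It therefore has a bounded solution $\rho_c>-\alpha/2$, with limits $\lambda_c(m)$ at $-\infty$ and $\lambda_c(j)$ at $+\infty$. Also $\rho_{z_i}>0$. The choice $\partial_{\zeta_i}\Psi(0)=(e_{z_i},\rho_{z_i}e_{z_i})$ solves (5) in degree one, with $\rho_i=\rho_{z_i}$.

**The block equations.** The equations of higher degree are triangular with respect to degree, and so is the linearization of (5). In the variables $x$ and $\tilde v=v-\rho_cx$, a block reads
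$$\dot x=(\rho_c-a\cdot\rho)x+\tilde v+h_1,\qquad \dot{\tilde v}=-(\alpha+\rho_c+a\cdot\rho)\tilde v+h_2,\tag{11}$$
where $a\cdot\rho=\sum_ia_i\rho_i$ and the forcing comes from lower degrees. The normalized blocks $(e_i,z_i)$ have $x=0$, and only the second equation remains.

For bounded forcing, the second equation has a unique bounded solution, which is positive if $h_2>0$. By the choice of rates, the coefficient $\rho_c-a\cdot\rho$ in the first equation has nonzero limits. So that equation has a bounded solution unless the coefficient passes from negative at $-\infty$ to positive at $+\infty$. Call such a block *exceptional*. It has a bounded solution exactly when
$$\int_{\mathbb R}(\tilde v+h_1)\exp\Big(-\int_0^t(\rho_c-a\cdot\rho)\Big)dt=0.\tag{12}$$

Every exceptional block has $c=z_j$, $a\ne0$ and $a_j=0$, for the following reasons.

- For $a=0$, no rate passes from negative to positive.
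- For $a\ne0$ and $c$ not a $z$-coordinate, both limits are negative.
- For $|a|=1$, the order of the $z$-rates changes only by $z_j$ moving to the front.
- For $|a|\ge2$, we have $a\cdot\rho>2\nu$ at $O_j$, and $a\cdot\rho>\mu$ there if $a_j\ge1$.

With constant coefficients, (11) determines $P_m$ uniquely, degree by degree, and shows that it is hyperbolic.

**The connection.** Let $\mathcal V$ be the subspace on which $z_j$ vanishes, together with every $w$-coordinate whose monomial in (4) contains $z_j$. The gradient of (4) is tangent to $\mathcal V$.

We solve (11) by induction on the degree, keeping $\mathsf X|_{\zeta_j=0}$ in $\mathcal V$. The blocks with $a_j=0$ and $c$ normal to $\mathcal V$ then have zero forcing, and we give them the zero solution. They include all exceptional blocks. The other blocks have bounded solutions. A bounded solution of an asymptotically hyperbolic linear equation with convergent forcing converges at both ends. So we obtain an orbit from $P_m$ to $P_j$.

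**Transversality.** Let $\mathcal L$ be $d/dt$ minus the linearization along this orbit. A connection between hyperbolic equilibria is transversal exactly when $\mathcal L:C_b^1\to C_b$ is onto [16, Lemma 4.2]. We solve $\mathcal L\,\delta\Psi=h$ degree by degree. Only the conditions (12) need attention.

Let $(a,z_j)$ be exceptional. Put $w=w_{a,j}$ and $\mathcal D=\partial_t+\sum_i\rho_i\zeta_i\partial_{\zeta_i}$, and let
$$\mathcal K=\mathcal D^2+\alpha\mathcal D+q_w(\bar u(\mathsf X)).$$
The function $\varpi_0=\exp\int_0^t\rho_w$ is positive and bounded, because the rate of $w$ passes from positive to negative. The $w$-blocks of positive degree are uniquely solvable in bounded functions. This has two consequences. First, $\mathcal K\varpi=0$ has a bounded polynomial solution with constant term $\varpi_0$. Second, $\mathsf X^w=O(|\zeta|^{|a|+1})$, since $\mathcal K\mathsf X^w=-(z^az_j)(\mathsf X)$.

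Consider the variation $\delta\mathsf X=\varpi e_w$, $\delta\mathsf V=\mathcal D\,\delta\mathsf X$. Its image under $\mathcal L$ has only velocity components. They are $q_w'\mathsf X^w\varpi$ in the $u$-rows and $\varpi\,\partial_{z_i}(z^az_j)(\mathsf X)$ in the $z_i$-rows. All vanish below degree $|a|$. In degree $|a|$, the $z_j$-row is exactly $\varpi_0\zeta^a$.

Since $\varpi_0>0$, a multiple of this variation corrects (12) for the block $(a,z_j)$. It changes neither the residual in lower degrees nor the other conditions of the same degree. Induction on the degree shows that $\mathcal L$ is onto. ∎

## Appendix B. Proof of Lemma V.2

Property (G1) is open and dense. If (G2) fails, then at some noncritical point the three vectors $D^{i+1}f[\nabla f,\dots,\nabla f,\cdot\,]$, $i=1,2,3$, are parallel to $\nabla f$. This jet condition has codimension $3(d-1)>d$. By Thom's transversality theorem, we may assume that it holds at no noncritical point.

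**Lemma B.1.** *Assume (G2). Let $Y=(X,V)$ be a nonconstant orbit on a compact interval $J$. Let $Z$ be a compact union of countably many orbit segments, disjoint from $Y(\operatorname{int}J)$. Then every subinterval of $J$ contains a time $t_*$ at which $X$ has nonzero speed and curvature, and $Y(t_*)$ is the only point of $Y(J)\cup Z$ over $X(t_*)$.*

*Proof.* By (G2), there is a smaller interval $I$ on which $X$ is embedded with nonzero curvature. The rest of $Y(J)\cup Z$ projects to countably many points and compact regular arcs. If these covered $X(I)$, then by Baire's theorem one of the arcs would share a subarc with $X(I)$.

On that subarc, the curvature vector times $|V|^2$ equals the normal part of $-\nabla f$. So the two motions have equal speeds, and hence equal energies, at each point. Energy decreases along both, so their directions agree as well. They then coincide in phase space, a contradiction. ∎

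We call a short arc around $X(t_*)$ *isolated*. To obtain (G3), we use small perturbations supported in small closed spherical shells around the saddles of $f$. They preserve (G1), (G2), and the local invariant manifolds and bundles. Every connection has an isolated arc inside a shell.

Along an orbit segment $[0,N]$, let $Q=\nabla^2f(X)$. For an initial vector $z$, let $\xi(t)$ be the position part of $DS^tz$. For a final covector $w$, let $\psi(t)$ be the velocity part of $(DS^{N-t})^Tw$. Then
$$\ddot\xi+\alpha\dot\xi+Q\xi=0,\qquad \ddot\psi-\alpha\dot\psi+Q\psi=0.\tag{13}$$

**Moving the endpoint.** A perturbation $\phi$ changes $w\cdot S^Ny$ at the rate $-\int\psi\cdot\nabla\phi\,dt$. Suppose that this vanishes for all $\phi$ supported near the isolated arc. Normal gradients force $\psi=c(t)\dot X$ there, and tangential gradients force $c$ to be constant. As $\dot X$ solves the first equation in (13), we get $c\ddot X=0$. So $c=0$ and $w=0$. Thus the endpoint can be moved in every direction.

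Apply the parametric transversality theorem on compact pieces of the local manifolds for each integer $N$, and then Baire's theorem. For a residual set of perturbations, $W^u(O)$ and its strong unstable submanifolds are transversal to $W^s(O')$.

In particular, a strong unstable manifold of dimension $j\le m'$ misses $W^s(O')$, because an intersection would contain a whole orbit. Hence $b\notin E^j$ along connections when $j\le m'$. For $j=1$, this also says that the fastest unstable curves lead to local minima.

**Moving a tangent vector.** Let $z$ not be parallel to $b$. Then $\xi$ is not tangent to the isolated arc throughout. Indeed, $\xi=c\dot X$ gives $(\ddot c+\alpha\dot c)\dot X+2\dot c\ddot X=0$, so $c$ is constant and $z$ is parallel to $b$.

On a subarc where $\xi$ is not tangent, use perturbations with $\nabla\phi=0$ along the orbit. They fix the endpoint, and $\nabla^2\phi\,\xi$ can be any compactly supported normal field. A covector that annihilates the resulting variations of $DS^Nz$ must have $\psi=c(t)\dot X$. Then $c$ solves a scalar second-order linear equation. So these variations fill a subspace of codimension at most two.

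The pairs $(y,[z])$ with $y\in W^u(O)$ and $z\in E^j(y)$ form a manifold of dimension $m+j-1$. The conditions $S^Ny\in W^s_{\rm loc}(O')$ and $DS^Nz\in G^{j'}$ have rank at least $m'+j'-2$ with respect to $\phi$. This rank exceeds $m+j-1$.

On a compact set of pairs with $z$ not parallel to $b$, finitely many perturbations realize this rank. Almost every small combination of them leaves no solution, and having no solution is an open condition. A countable exhaustion completes the proof of (G3). ∎

## Appendix C. Proofs of Lemmas V.3 and V.4

**Proof of Lemma V.3.** Let $P$ be the derivative of a passage of length $\tau$, from near $y\in W^s(O)$ to near $y'\in W^u(O)$. As the system approaches $\Gamma$, we have $\tau\to\infty$. All but boundedly many factors of $P$ lie in any given neighborhood of $DS^1(O)$. The invariant cones at the spectral gaps of $DS^1(O)$ give three facts.

- (a) A vector at a definite angle from $G^j(y)$ is mapped to a direction arbitrarily near $E^j(y')$.
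- (b) A covector at a definite angle from $(T_{y'}W^u)^\perp$ is not shortened by $P^T$. It is mapped to a direction arbitrarily near $(T_yW^s)^\perp$.
- (c) A vector at a definite angle from $G^1(y)$ is stretched by at least $ce^{\mu'\tau}$.

Put $m=m_{i'}$. Regard $T_{a_{i'}}W^u(O_{i'})$ as an $m$-dimensional space of covectors at time $t_{i'}$, and pull it back along the orbit. Let $N_r$ be the resulting space at time $t_r$.

By (b) and the transversality in (G3), backward induction shows that $N_r$ stays at a definite angle from $(T_{a_r}W^u(O_r))^\perp$. So every passage and transition acts on these spaces with all singular values at least $c$.

Put $j_r=m-3(m_r-m)$. Then $1\le j_r\le m$ for $i\le r\le i'$. By (G3) and (a), every direction in a fixed neighborhood of $E^1(a_r)\subset E^{j_r}(a_r)$ is carried near $E^{j_{r+1}}(a_{r+1})$. Repeating this, it ends near $E^m(a_{i'})=T_{a_{i'}}W^u(O_{i'})$. Such a direction is therefore not annihilated by $N_r$.

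It follows that $E^1(a_r)$ is at a definite angle from $N_r^\perp$. By (a) and (c), a passage of length at least $\tau$ acts on $N_r$ with largest singular value at least $ce^{\mu'\tau}$.

The indices decrease strictly, so $n\le m_i-m+1\le m$. Choose an $n$-dimensional subspace of $N_{i'}$ whose pullbacks contain a most expanded covector for each of the $n$ passages. Its volume is multiplied by at least $ce^{\mu'\tau}$ at each of these passages, and by at least $c$ at every other passage or transition. ∎

**Proof of Lemma V.4.** Apply Lemma B.1 to the orbit of $a_i$ on $[0,1]$, with $Z=S^{[0,1]}(\Gamma\setminus\{a_i\})$. Let $\mathcal B$ be a small ball around $X(t_*)$. In suitable linear coordinates $(x_1,x')$, each nearby orbit of a nearby objective crosses $\mathcal B$ as a graph $x'=\zeta(x_1)$. Take
$$\phi(x)=\chi(x)\,P\big(x'-\zeta(x_1)\big),$$
where $\chi$ is supported in $\mathcal B$ and $P$ is a homogeneous polynomial of degree $M+1$. Define $|\phi|$ as the Euclidean norm of the coefficients of $P$. The $C^s$ bound follows from the equation of motion.

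The derivatives of $\phi$ of order at most $M$ vanish along the orbit. So those of $\dot F$ of order below $M$ vanish at $y$. In the notation of (13),
$$w\cdot D^M\dot F(y)[z,\dots,z]=-\int_0^1D^{M+1}\phi(X)[\psi,\xi,\dots,\xi]\,dt .\tag{14}$$

First consider the reference orbit. For distinct nearby times $t,t'$, the map $z\mapsto(\xi(t),\xi(t'))$ is injective. Hence $\{\xi(t):z\in E\}$ has dimension at least $q/2$ for all but at most one $t$ in a short interval. The same holds for $\{\psi(t):w\in E'\}$. Fix a time that works for both.

Modulo $\dot X(t)$, these two spaces contain subspaces $U$ and $U'$ with $U\cap U'=\{0\}$, each of dimension at least $q/4-1\ge q/6$. Symmetric $(M+1)$-linear forms restrict onto $\operatorname{Sym}^M(U^*)\otimes U'^*$. This space has dimension at least $(q/6)^{M+1}/M!\ge j$.

Concentrating $\chi$ near $X(t)$ therefore makes (14) injective on a $j$-dimensional space of polynomials $P$. Injectivity persists under small changes of $E,E',y,\tilde f$. Compactness of the Grassmannians gives uniform constants. ∎

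## Appendix D. Proof of Lemma V.5

We use the Yomdin–Gromov algebraic lemma [12], [17]: a semialgebraic subset of a fixed cube, of dimension at most $j$, is the union of boundedly many images of maps from $(0,1)^j$ whose derivatives of orders $1,\dots,r$ are bounded by $1$. The number of maps depends only on $r$, the cube and the complexity of the set.

Treat $u$ as a state variable fixed by the maps. Both integrals have the form $\int\Delta_j(D\mathbf a)(1+|\mathbf a|)^{-j}$ over part of a $j$-dimensional coordinate cube, with $j=1$ for the first. Let $N\le C_0L$ be the number of maps. Call a map *normalized* if its derivatives of orders $1,\dots,r$ are bounded by $1$. The order of closeness required in the lemma will be $r+M$.

**Charts for the orbits.** Suppose that $\sigma$ is normalized and that the derivatives of $G$ of orders $1,\dots,r$ are bounded by $\Lambda\ge1$. Cut the cube into $C_r\Lambda^{j/r}$ subcubes on which $G\circ\sigma$, after rescaling, is within $1$ in $C^r$ of a polynomial $P$ of degree below $r$. Apply the algebraic lemma to the graph of $P$ over $\{|P|\le2\}$, and subdivide boundedly many times. This covers $\{|G\circ\sigma|\le1\}$ by $C_r\Lambda^{j/r}$ normalized charts $\psi$ for which $G\circ\sigma\circ\psi$ is normalized.

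Apply this successively to groups of $t$ maps, viewed between balls of radius $\rho$ rescaled to unit size. For $\rho$ small in terms of $r$ and $t$, we may take $\Lambda=e^{Ct}$ with $C$ independent of $r$. Choose $r$ and then $t$ so large that
$$C_re^{Ctj/r}\le e^{\delta t/(20C_0)}.$$
Use a finite cover by $\rho$-balls that includes those centered at the equilibria. By (∗), the orbits have only polynomially many itineraries in $N$. So $L^CB^{\delta/10}$ charts cover the domain of integration. On each chart, every point of the orbit has $C^r$ norm polynomial in $N$.

**Polynomial approximation.** By the chain rule, $\mathbf a$ is a sum of polynomially many products of $O(N)$ bounded tensors evaluated along the orbit. Differentiating $r$ times affects at most $r$ factors. On each chart, therefore, $\|\mathbf a\|_{C^r}\le B^{C_2}$ for small $\varepsilon$, with $C_2$ independent of $r$.

Subdivide each chart into $CB^{jC_2/r}$ cubes. On each rescaled cube, $\mathbf a$ is within $1$ in $C^1$ of a polynomial $P$ of degree below $r$. We require $r$ to be so large that $jC_2/r\le\delta/10$.

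**Integration.** The integrand transforms as a density under the charts. On each rescaled cube it is at most
$$C\sum_{i=0}^j\frac{\Delta_i(DP)}{(1+|P|)^i},\qquad \Delta_0=1.$$
Bound $\Delta_i$ by a sum of absolute values of minors. For each minor, apply the area formula on $i$-dimensional coordinate slices. Bézout's theorem bounds the number of nondegenerate preimages, so each term with $i\ge1$ integrates to at most
$$C\int_{v\in\mathbb R^i,\ |v|\le 2B^{C_2}}\frac{dv}{(1+|v|)^i}\le CL .$$
The total is at most $L^CB^{\delta/5}\le B^{\delta/2}$. ∎
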